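# Worst-Case Additive Noise and Minimum Energy per Bit for the Discrete-Time Poisson Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete-time Poisson channel is studied when its additive noise is an arbitrary i.i.d. count, independent of the signal, with mean at most $\varepsilon_n$. For every $\varepsilon_n>0$, exactly one noise law maximizes the minimum energy per bit, and it is never geometric. For large $\varepsilon_n$, the worst-case energy per nat is determined up to $O(\log^2\varepsilon_n)$. It has an asymptotic expansion in iterated square roots, $\varepsilon_n+\kappa_1\varepsilon_n^{1/2}+\kappa_2\varepsilon_n^{1/4}+\cdots$, and all the coefficients are given. For small $\varepsilon_n$, the worst-case capacity per unit energy is $\log\frac1{\varepsilon_n}-\log\log\frac1{\varepsilon_n}+\log2-2+o(1)$ nats.

## I. Motivation and Notation

The Gaussian limit of $-1.59$ dB is a guarantee as well as a limit, because no other noise of the same variance demands more energy per bit. Maximum-entropy noise is also the worst under a mean constraint. This holds for exponential noise on the half-line [3], and for geometric noise in discrete-time queues [4] and in additive channels on the positive integers [5].

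For the Poisson channel, Martinez [1] compared two noises of equal mean. He found that the minimum energy per bit is zero under Poisson noise and positive under geometric noise. The comparison raises the question of which noise of a given mean costs the most energy, and how much it costs.

The channel is memoryless. An input energy $x\ge0$ produces the count

$$Y=S(x)+Z, \tag{1}$$

where $S(x)$ is Poisson with mean $x$ and $Z$ is independent of it, with law $p$ on $\{0,1,2,\dots\}$. Let $Q_p(y|x)$ be the transition probability, and write $D_p(x)=D\bigl(Q_p(\cdot|x)\,\|\,p\bigr)$ for the divergence. Logarithms are natural. By Verdú's formula [2, Theorem 3], the capacity per unit energy is

$$\mathrm C_1(p)=\sup_{x>0}\frac{D_p(x)}{x}, \tag{2}$$

and the minimum energy per bit is $\log2/\mathrm C_1(p)$. With $\mathcal P(\varepsilon_n)$ the set of laws of mean at most $\varepsilon_n$, we define

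$$\mathrm C_1^*(\varepsilon_n)=\inf_{p\in\mathcal P(\varepsilon_n)}\mathrm C_1(p),\qquad \varepsilon_b^*(\varepsilon_n)=\frac{\log2}{\mathrm C_1^*(\varepsilon_n)}. \tag{3}$$

The low-energy analyses in [6]–[8] assume that the noise is Poisson or absent. Jamming has been studied for the intensity of the peak-limited continuous-time channel [9], and for signal and noise that are both Bernoulli sums [10]. The closest work is that of Zhang and Mitra [11] on the capacity per unit cost of compound channels. They treat a Poisson background of uncertain rate, and note that impulsive backgrounds defeat a receiver that simply adds counts. To our knowledge, the quantity in Eq. (3) has not been studied.

Section II states and discusses the results, and Appendices A–E prove the theorems.

## II. Main Results and Discussion

### A. Geometric Noise and the Worst Noise

The obvious candidate is the geometric law $g$ of mean $\varepsilon_n$. Since $-\log g(y)$ is affine in $y$,

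$$D_g(x)=x\log\Bigl(1+\frac1{\varepsilon_n}\Bigr)-\bigl[H(S(x)+Z)-H(Z)\bigr]. \tag{4}$$

The bracket equals $I(S(x);S(x)+Z)$, which is positive and at most $H(S(x))\le1+\log(1+x)$. This proves the following.

**Proposition 1.** *For geometric noise of mean $\varepsilon_n>0$, $\mathrm C_1(g)=\log(1+1/\varepsilon_n)$, and the supremum in Eq. (2) is not attained.*

This corrects the value $1/\varepsilon_n$ stated in [1, Theorem 2]. Eq. (24) of that paper substitutes a lower bound on $q$ into $q\log q$, which is decreasing for $q<1/e$. The bound $\mathrm C_1(g)\le\log(1+1/\varepsilon_n)$ already follows from [12, Eq. (20)], and the same value is known for the thermal bosonic channel [13], [14].

**Theorem 1.** *For every $\varepsilon_n>0$, exactly one law $p^*$ attains the infimum in Eq. (3). Its mean is $\varepsilon_n$, and it attains the supremum in Eq. (2) at a finite $x$. In particular, $p^*$ is not geometric, and*

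$$0<\mathrm C_1^*(\varepsilon_n)<\log\Bigl(1+\frac1{\varepsilon_n}\Bigr). \tag{5}$$

*Every energy per bit above $\varepsilon_b^*(\varepsilon_n)$ is achieved by a single sequence of codes for all i.i.d. noises with law in $\mathcal P(\varepsilon_n)$.*

*Proof:* See Appendix A. ∎

### B. Asymptotics of the Worst-Case Energy per Bit

Let $G$ be a standard Gaussian variable with distribution function $\Phi$. The function

$$\omega(t)=-\mathrm E\log\Phi(t+G),\qquad t\ge0, \tag{6}$$

decreases to zero, and $\omega(0)=1$ because $\Phi(G)$ is uniform. There is therefore a positive random variable $T$ with $\Pr(T>t)=\omega(t)$. For $k\ge1$, put

$$a_k=\prod_{j=0}^{k-1}\mathrm E\bigl[T^{2^{-j}}\bigr],\qquad \kappa_k=\Gamma(1+2^{-k})\,a_k. \tag{7}$$

For example, $\kappa_1=-\frac{\sqrt\pi}{2}\int_{-\infty}^\infty\Phi(s)\log\Phi(s)\,ds$. Our main result is the following.

**Theorem 2.** *As $\varepsilon_n\to\infty$,*

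$$\frac{\varepsilon_b^*(\varepsilon_n)}{\log2}=\varepsilon_n+\sum_{k=1}^\infty\kappa_k\bigl(\varepsilon_n^{2^{-k}}-1\bigr)+O(\log^2\varepsilon_n), \tag{8}$$

*where the series converges. Hence, for every fixed $m$,*

$$\frac{\varepsilon_b^*(\varepsilon_n)}{\log2}=\varepsilon_n+\kappa_1\varepsilon_n^{1/2}+\kappa_2\varepsilon_n^{1/4}+\dots+\kappa_m\varepsilon_n^{2^{-m}}+O\bigl(\varepsilon_n^{2^{-m-1}}\bigr). \tag{9}$$

*Proof:* Appendix B contains preliminary estimates. The upper bound is proved in Appendix C and the lower bound in Appendix D. ∎

Numerical quadrature gives $\kappa_1\approx0.80$, $\kappa_2\approx0.70$ and $\kappa_3\approx0.66$. The proofs do not use these values.

**Theorem 3.** *As $\varepsilon_n\to0$,*

$$\mathrm C_1^*(\varepsilon_n)=\log\frac1{\varepsilon_n}-\log\log\frac1{\varepsilon_n}+\log2-2+o(1). \tag{10}$$

*Proof:* See Appendix E. ∎

### C. Discussion

The ratio $\varepsilon_b^*/\varepsilon_n$ exceeds $-1.59$ dB at every noise level and tends to that value as $\varepsilon_n\to\infty$. Geometric noise costs $\varepsilon_n+\frac12+o(1)$ per nat, so it falls short of the worst case by about $0.80\sqrt{\varepsilon_n}$.

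This excess is due to the Poisson fluctuations of the signal. Suppose that $S(x)$ were replaced by a deterministic integer $x$. Data processing on the event $\{Y\ge x\}$ would give $\Pr(Z\ge x)\ge e^{-x\mathrm C_1}$. Summing over $x$ gives $\mathrm C_1\ge\log(1+1/\varepsilon_n)$, so geometric noise would be the worst.

The iterated square roots have a simple interpretation. A pulse of energy $x$ empties the outputs below roughly $x$, so a noise with $\mathrm C_1=1/M$ can place only about $x/M$ of its probability there. The edge of the emptied region is blurred over about $\sqrt x$ counts. This lets the noise place some extra probability, equal to its own mass below $T\sqrt x$. That mass is limited in turn by pulses of energy $T\sqrt x$, whose edge is blurred over about $x^{1/4}$ counts. Each repetition contributes one term of Eq. (8).

At small $\varepsilon_n$, the worst noise lowers the geometric value of $\mathrm C_1$ by about $\log\log(1/\varepsilon_n)$. The lower bound in Theorem 3 uses only whether $Y=0$, as does the on–off receiver in [15]. Against the worst noise, resolving the photon number therefore gains only $o(1)$ nats per photon. The first two terms of Eq. (10) have the form found by Wang and Wornell [7], with the noise mean in place of the signal energy.

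We have no closed form for $p^*$. The explicit noise of Appendix D matches its energy per bit to within $O(\log^2\varepsilon_n)$.

## Appendix A: Existence and Uniqueness of the Worst Noise

**Existence.** The set $\mathcal P=\mathcal P(\varepsilon_n)$ is convex and compact in total variation. Each map $p\mapsto D_p(x)$ is convex and lower semicontinuous, so the same holds for $\mathrm C_1$. The minimum $K=\mathrm C_1^*(\varepsilon_n)$ is thus attained. It is finite by Proposition 1, and positive because $Q_p(\cdot|x)\ne p$.

As a function of $\varepsilon_n$, $\mathrm C_1^*$ is convex and positive, and it tends to zero by Proposition 1. It is therefore strictly decreasing, and every minimizer has mean exactly $\varepsilon_n$.

If $\mathrm C_1(p)<\infty$, the support of $p$ is a half-line $\{k,k+1,\dots\}$. Shifting $p$ down by $k$ leaves $\mathrm C_1$ unchanged, so every minimizer has $k=0$.

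**Continuity in $x$.** Let $p$ be a minimizer. Put $r_x(y)=Q_p(y|x)/p(y)$ and $\phi(r)=r\log r-r+1$, so that $D_p(x)=\sum_yp(y)\phi(r_x(y))$.

Fix $x_1>0$ and let $R=e^{x_1}r_{x_1}$. For $x\le x_1$, comparison of the Poisson weights gives $1-x\le r_x\le1+(x/x_1)R$. Convexity of $\phi$, and $\phi(r)\le1-r$ on $[0,1]$, then give

$$\frac{\phi(r_x)}{x}\le1+\frac{\phi(1+R)}{x_1}.$$

The right side is $p$-summable because $D_p(x_1)<\infty$. Since $\phi(1)=\phi'(1)=0$, dominated convergence shows that $D_p(x)/x$ is continuous and vanishes as $x\to0$.

**The supremum is attained.** Let $g_1$ and $g_2$ be geometric with means $\varepsilon_n/2$ and $m$, where $\log(1+1/m)<K/2$. For small $\theta>0$, the law $\tilde p=(1-\theta)g_1+\theta g_2$ belongs to $\mathcal P$. By convexity, $\mathrm C_1(\tilde p)<\infty$. Moreover, for all $x$ beyond some $x_1$,

$$D_{\tilde p}(x)\le-\mathrm E\log\bigl(\theta g_2(Y)\bigr)\le Kx/2.$$

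Suppose that a minimizer $p$ had $D_p(x)<Kx$ for all $x>0$. Then $\sup_{x\le x_1}D_p(x)/x<K$ by the preceding step. Applying convexity separately on $x\le x_1$ and $x\ge x_1$, we get $\mathrm C_1\bigl((1-t)p+t\tilde p\bigr)<K$ for small $t>0$, a contradiction. Together with Proposition 1, this also proves Eq. (5).

**Uniqueness.** If $p$ and $p'$ are minimizers, so is their average $\bar p$. Choose $x$ with $D_{\bar p}(x)=Kx$. Then

$$Kx=D_{\bar p}(x)\le\tfrac12D_p(x)+\tfrac12D_{p'}(x)\le Kx.$$

The log-sum inequality is thus an equality at every $y$, so $p$ and $p'$ have the same ratio $r_x$. For $y\ge1$,

$$p(y)\bigl(r_x(y)-e^{-x}\bigr)=\sum_{j=1}^y e^{-x}\frac{x^j}{j!}\,p(y-j)>0.$$

This recursion determines $p$ from $r_x$ up to normalization. Hence $p=p'$.

**Unknown noise law.** For a compound memoryless channel with finite alphabets, the capacity per unit cost is the supremum of $\inf I(X;Y)/\varepsilon_s$ over $\varepsilon_s>0$ and inputs of mean cost at most $\varepsilon_s$. The infimum is over the channels [11, Proposition 2].

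To apply this, restrict $X$ to multiples of $2^{-j}$ in $[0,j]$, and set

$$J_j(p)=j\max_{\mathrm EX\le1/j}I\bigl(X;\min(Y,j)\bigr).$$

This is continuous in $p$. It is nondecreasing in $j$, because the alphabets grow and the capacity-cost function is concave. On–off inputs and lower semicontinuity of the divergence give $\lim_jJ_j(p)\ge D_p(x)/x$, first for dyadic $x$ and then for all $x$.

For $K'<K$, the open sets $\{J_j>K'\}$ therefore increase and cover $\mathcal P$. By compactness, one of them equals $\mathcal P$. Mutual information is concave in the input law and convex in $p$, so the minimax theorem gives one input with $jI(X;\min(Y,j))>K'$ for all $p\in\mathcal P$. This completes the proof of Theorem 1.

## Appendix B: Gaussian Approximation and the Coefficients

In Appendices B–D, $c$ denotes a positive absolute constant that may change from line to line.

The function $\omega$ is convex because $\Phi$ is log-concave. It is Lipschitz, since $|\omega'|\le\mathrm E[\Phi'(G)/\Phi(G)]<\infty$. Its Poisson counterpart is

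$$W_x(z)=-\mathrm E\log q_x\bigl(z+S(x)\bigr),\qquad q_x(y)=\Pr\bigl(S(x)\le y\bigr), \tag{11}$$

defined for integers $z\ge0$.

**Lemma 1.** *With $\sigma=\max(1,\sqrt x)$,*

$$0\le W_x(z)\le c\,e^{-z/(2\sigma)},\qquad \omega(t)\le c\,e^{-t/2}. \tag{12}$$

*For $x\ge2$, there is a nonincreasing function $\Delta_x$ such that*

$$\Bigl|W_x(z)-\omega\Bigl(\frac{z+1}{\sqrt x}\Bigr)\Bigr|\le\Delta_x(z),\qquad \sum_{z\ge0}\Delta_x(z)\le c\log^2x. \tag{13}$$

*Proof:* Write $S=S(x)$ and $q=q_x(z+S)$. Since $\Pr(q\le s)\le s$, we have $\mathrm Eh(q)\le\int_0^1h(s)\,ds$ for every nonincreasing $h\ge0$. The same is true of $\Phi(t+G)$.

Let $S'$ be an independent copy of $S$. The inequality $-\log q\le4(1-q)q^{-1/4}$ and Cauchy–Schwarz give

$$W_x(z)\le4\sqrt{\mathrm E[q^{-1/2}]\;\mathrm E[1-q]}\le4\sqrt{2\Pr(S'-S>z)}.$$

Also, $\mathrm Ee^{(S'-S)/\sigma}=\exp\bigl(2x(\cosh(1/\sigma)-1)\bigr)\le e^2$. Chernoff's bound now proves the first part of Eq. (12). The same argument with Gaussian variables proves the second.

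For $x\ge2$, $S$ is a sum of $\lceil x\rceil$ i.i.d. Poisson variables with mean in $[\frac12,1]$. By the Berry–Esseen theorem [16, Sec. XVI.5], the distribution function of $\tilde S=(S-x)/\sqrt x$ is uniformly within $\eta=c/\sqrt x$ of $\Phi$. With $t=z/\sqrt x$, this gives

$$q\le\Phi(t+\tilde S)+\eta\le q+2\eta.$$

We pass from $W_x(z)$ to $\omega((z+1)/\sqrt x)$ in four steps.

1. Replacing $q$ by $\Phi(t+\tilde S)+\eta$ changes the expected logarithm by at most $\int_0^1\log(1+2\eta/s)\,ds$.
2. Replacing $\tilde S$ by $G$ changes it by at most $\eta\log(1+1/\eta)$, because $\log(\Phi+\eta)$ has total variation $\log(1+1/\eta)$.
3. Removing $\eta$ changes it by at most $\int_0^1\log(1+\eta/s)\,ds$.
4. Replacing $z$ by $z+1$ changes it by at most $c/\sqrt x$.

Each error is at most $c\log x/\sqrt x$. In view of Eq. (12), we may take

$$\Delta_x(z)=c\min\bigl\{x^{-1/2}\log x,\ e^{-z/(2\sqrt x)}\bigr\}.$$

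Splitting the sum at $z=\sqrt x\log x$ gives Eq. (13). ∎

Thus $T$ has a bounded density and an exponential tail, so $\mathrm ET^2$ and $\mathrm E\log^2T$ are finite. By Jensen's inequality,

$$2^{-j}\,\mathrm E\log T\le\log\mathrm E\bigl[T^{2^{-j}}\bigr]\le2^{-j}\log\mathrm ET.$$

Hence $a_k$ tends to a limit $a_\infty\in(0,\infty)$, and $\sum_k|\kappa_k-a_k|<\infty$.

For $x>0$, define

$$\Lambda(x)=\sum_{k\ge1}a_k\bigl(x^{2^{-k}}-1\bigr),\qquad \Psi(x)=\sum_{k\ge1}\kappa_k\bigl(x^{2^{-k}}-1\bigr).$$

The bound $|x^s-1|\le s(|\log x|+2\sqrt x)$, valid for $0<s\le\frac12$, gives convergence and justifies termwise expectations. Since $a_k\mathrm E[T^{2^{-k}}]=a_{k+1}$,

$$\Lambda(x)-\mathrm E\Lambda(T\sqrt x)=a_1\sqrt x-a_\infty. \tag{14}$$

Termwise differentiation gives

$$0<\Psi'(x)\le c/\sqrt x\qquad(x\ge1). \tag{15}$$

Finally, $x^{s/2}-1\le(x^s-1)/2$ for $x\ge1$, so Eq. (9) follows from Eq. (8).

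## Appendix C: Upper Bound on $\varepsilon_b^*$ at High $\varepsilon_n$

Let $\varepsilon_n\ge3$, let $Z$ have law $p=p^*$, and put $M=1/\mathrm C_1^*(\varepsilon_n)$. By Eq. (5), $M>\varepsilon_n$. We use the Donsker–Varadhan inequality: for any noise law and any $r$ with bounded logarithm,

$$D_p(x)\ge\mathrm E\log r\bigl(S(x)+Z\bigr)-\log\mathrm E\,r(Z). \tag{16}$$

**A crude bound.** For an integer $k\ge1$, take $x=8k$, with $r(y)=1/e$ for $y<k$ and $r(y)=1$ otherwise. Chebyshev's inequality gives $\Pr(S(x)<k)\le\frac16$, so $\Pr(S(x)+Z<k)\le\frac16\Pr(Z<k)$. Therefore

$$\frac{8k}M\ge D_p(8k)\ge\Bigl(1-\frac1e-\frac16\Bigr)\Pr(Z<k),$$

and $\Pr(Z<k)\le18k/M$. Summation by parts shows that every nonincreasing $h\ge0$ satisfies

$$M\,\mathrm Eh(Z)\le18\sum_{z\ge0}h(z). \tag{17}$$

Define $u(x)=M\,\mathrm EW_x(Z)$. Eqs. (12) and (17) give $u(x)\le c(1+\sqrt x)$.

**A recursion for $u$.** Taking $r=q_x$ in Eq. (16), we obtain

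$$\Pr\bigl(S(x)\le Z\bigr)\ge e^{-(x+u(x))/M}. \tag{18}$$

In particular, $M\Pr(S(x)>Z)\le x+u(x)$.

Let $\tau_z$ be the time of the $(z+1)$-th point of a unit-rate Poisson process, independent of $T$. As $\omega$ is convex,

$$\Pr\bigl(S(T\sqrt x)>z\bigr)=\mathrm E\,\omega\Bigl(\frac{\tau_z}{\sqrt x}\Bigr)\ge\omega\Bigl(\frac{z+1}{\sqrt x}\Bigr).$$

For $x\ge2$, Eqs. (13) and (17) now give

$$u(x)\le M\Pr\bigl(S(T\sqrt x)>Z\bigr)+c\log^2x,$$

with $T$ independent of $Z$. Apply Eq. (18) conditionally on $T$, and use the crude bound on $u$ when $x<2$. For all $x>0$, this yields

$$u(x)\le\mathrm E\bigl[T\sqrt x+u(T\sqrt x)\bigr]+c(1+\log^2x). \tag{19}$$

**The mean of the noise.** Let $X_0$ be exponential with mean $M$. Exponentially distributed pulse energies also appear in [3] and [12]. Since $\int_0^\infty\Pr(S(x)\le z)\,dx=z+1$, integration of Eq. (18) gives

$$\varepsilon_n+1\ge\int_0^\infty e^{-x/M}\Bigl(1-\frac{u(x)}M\Bigr)dx=M-\mathrm Eu(X_0). \tag{20}$$

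Set $X_{j+1}=T_{j+1}\sqrt{X_j}$, where the $T_j$ are independent copies of $T$. Then $\mathrm EX_j=\kappa_jM^{2^{-j}}$ for $j\ge1$. Also,

$$\log X_j=2^{-j}\log X_0+\sum_{i=0}^{j-1}2^{-i}\log T_{j-i},$$

so Minkowski's inequality gives $\mathrm E\log^2X_j\le c(1+4^{-j}\log^2M)$.

Iterate Eq. (19) $n=\lceil\log_2\log M\rceil$ times. Since $M^{2^{-n}}\le e$, the crude bound gives $\mathrm Eu(X_n)\le c$. Hence

$$\mathrm Eu(X_0)\le\sum_{j=1}^n\kappa_jM^{2^{-j}}+c\,(n+\log^2M)\le\Psi(M)+c\log^2M.$$

By Eq. (20), $M\le\varepsilon_n+\Psi(M)+c\log^2M$. Eq. (15) shows first that $M-\varepsilon_n=O(\sqrt{\varepsilon_n})$, and then that $\Psi(M)=\Psi(\varepsilon_n)+O(1)$. This is the upper bound in Eq. (8).

## Appendix D: Lower Bound on $\varepsilon_b^*$ at High $\varepsilon_n$

**A family of noises.** Let $M\ge3$, $\rho=M/(M+1)$ and $0<\delta\le1$. Let $V$ be concave and continuously differentiable on $[0,\infty)$, with

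$$V(0)=0,\qquad 0\le V'(y)\le\min\bigl(\delta,\ a_1/\sqrt y\bigr). \tag{21}$$

Define the noise by

$$\Pr(Z\ge y)=\rho^y\,e^{-V(y)/M},\qquad y=0,1,2,\dots \tag{22}$$

The increments $v(y)=V(y+1)-V(y)$ are nonincreasing and at most $\min(\delta,\,2a_1/\sqrt{y+1})$. Let $g(y)=\rho^y/(M+1)$ be the geometric law of mean $M$. The law of $Z$ is then $p=gf$, where

$$f(y)=e^{-V(y)/M}\,b(y),\qquad b(y)=1+M\bigl(1-e^{-v(y)/M}\bigr).$$

The function $f$ is nonincreasing, $1\le b\le2$, and $b\ge1+v-1/(2M)$.

**Bounding the divergence.** We use the likelihood ratio of the geometric channel in the form given in [1, Appendix A]:

$$r(y)=\frac{Q_g(y|x)}{g(y)}=e^{x/M}q_{x/\rho}(y)\le e^{x/M}q_x(y). \tag{23}$$

With $S=S(x)$ and $Y=S+Z$,

$$D_p(x)=D\bigl(Q_p(\cdot|x)\,\|\,Q_g(\cdot|x)\bigr)+\mathrm E\log r(Y)-\mathrm E\log f(Y).$$

By data processing, the first term is at most $D(p\|g)=\mathrm E\log f(Z)$. Writing again $u(x)=M\,\mathrm EW_x(Z)$, we get

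$$MD_p(x)\le x-u(x)+M\,\mathrm E\ell,\qquad \ell=\log\frac{f(Z)}{f(Z+S)}\ge0. \tag{24}$$

The mean of $e^{-\ell}$ can be computed exactly:

$$\mathrm Ee^{-\ell}=\sum_yQ_g(y|x)f(y)=\sum_yr(y)p(y)=e^{x/M}\Pr\bigl(S(x/\rho)\le Z\bigr)=\mathrm Ee^{-V(S)/M}.$$

The last step uses Eq. (22). By concavity of $V$, this is at least $1-V(x)/M$. Since $\ell\le1-e^{-\ell}+\ell^2/2$,

$$M\,\mathrm E\ell\le V(x)+\tfrac M2\,\mathrm E\ell^2.$$

Next, $V$ is subadditive, and $\log b(z)-\log b(z')\le b(z)-b(z')\le v(z)-v(z')$ for $z\le z'$. Thus $\ell\le V(S)/M+v(Z)-v(Z+S)$, and

$$\tfrac12\ell^2\le\frac{4a_1^2S}{M^2}+v(Z)^2-v(Z+S)^2.$$

Using $p(z)\le2/M$ and telescoping,

$$M\,\mathrm E\bigl[v(Z)^2-v(Z+S)^2\bigr]\le2\,\mathrm E\sum_{z<S}v(z)^2\le c\min\{\delta x,\ \log(1+x)\}.$$

Substitution in Eq. (24) gives

$$MD_p(x)\le\Bigl(1+\frac cM\Bigr)x+V(x)-u(x)+c\min\{\delta x,\ \log(1+x)\}. \tag{25}$$

**Two lower bounds on $u$.** Keeping only the event $Z=S=0$ gives $u(x)\ge Mp(0)\,xe^{-x}\ge\frac12xe^{-x}$ for all $x$.

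For the second bound, note that

$$Mp(z)=\rho^{z+1}e^{-V(z)/M}b(z)\ge\Bigl(1-\frac{2z+1}M\Bigr)b(z)\ge1+v(z)-\frac{5(z+1)}M.$$

For $x\ge2$, Lemma 1 then gives

$$u(x)\ge\sum_{z\ge0}\bigl(1+v(z)\bigr)\Pr\bigl(T\sqrt x>z+1\bigr)-c\log^2x-\frac{cx}M.$$

Because $\sum_{z+1<t}(1+v(z))\ge t+V(t)-2$, the sum is at least $a_1\sqrt x+\mathrm EV(T\sqrt x)-2$.

We insert both bounds in Eq. (25). There are absolute constants $B$ and $c$, independent of $V$, $\delta$ and $M$, such that

$$MD_p(x)\le\Bigl(1+\frac cM+B\delta-\frac{e^{-x}}2\Bigr)x\qquad(x>0), \tag{26}$$

$$MD_p(x)\le\Bigl(1+\frac cM\Bigr)x+V(x)-\mathrm EV(T\sqrt x)-a_1\sqrt x+B\log^2x\qquad(x\ge2). \tag{27}$$

**Choice of $V$.** Let $U(y)=\Lambda(y)-2B\log^2y$. As $y\to\infty$, $U'(y)\sim\frac12a_1y^{-1/2}$ and $U''(y)\sim-\frac14a_1y^{-3/2}$. Fix $y_1\ge a_1^2$ such that, on $[y_1,\infty)$, $U$ is concave and $0<U'(y)\le a_1/\sqrt y$. For $A\ge y_1$, the function

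$$V_A(y)=\int_0^yU'\bigl(\max(t,A)\bigr)\,dt$$

is concave and satisfies Eq. (21) with $\delta=a_1/\sqrt A$. The difference $V_A-U$ is constant on $[A,\infty)$ and bounded below on $(0,\infty)$.

Since $0\le V_A'\le V_{y_1}'\le1$,

$$V_A(x)-V_A(t)\le V_{y_1}(x)-V_{y_1}(t)+(t-x)_+.$$

Put $t=T\sqrt x$, so that $(t-x)_+\le T^2/4$, and take expectations. For large $x$, uniformly in $A$, Eq. (14) gives

$$\begin{aligned}V_A(x)-\mathrm EV_A(T\sqrt x)&\le U(x)-\mathrm EU(T\sqrt x)+c\\&=a_1\sqrt x-\tfrac32B\log^2x+O(\log x).\end{aligned}$$

There is thus an $x_0\ge2$, independent of $A$, such that Eq. (27) implies $MD_p(x)\le(1+c/M)x$ for $x\ge x_0$. Now fix $A$ so large that $B\delta\le e^{-x_0}/2$, and take $V=V_A$. Eq. (26) gives the same inequality for $x\le x_0$. Therefore

$$\frac1{\mathrm C_1(p)}\ge M-c. \tag{28}$$

**The mean of the noise.** Let $M'=M+1$, and let $X$ be exponential with mean $M'$. Since $\rho\le e^{-1/M'}$ and $V(y)^2\le4a_1^2y$,

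$$\mathrm EZ\le\int_0^\infty e^{-(y+V(y))/M'}dy=M'\,\mathrm Ee^{-V(X)/M'}\le M'-\mathrm EV(X)+2a_1^2.$$

We have $V\ge U-c$, and

$$\mathrm E\Lambda(X)=\sum_{k\ge1}\bigl(\kappa_k(M')^{2^{-k}}-a_k\bigr)\ge\Psi(M)-c.$$

Hence $\mathrm EZ\le M-\Psi(M)+B'\log^2M$ for an absolute constant $B'>0$.

For large $\varepsilon_n$, choose $M=\varepsilon_n+\Psi(\varepsilon_n)-2B'\log^2\varepsilon_n$. Then $\varepsilon_n\le M\le2\varepsilon_n$. It follows that $\Psi(M)\ge\Psi(\varepsilon_n)$ and $\mathrm EZ\le\varepsilon_n$. Eq. (28) now gives the lower bound in Eq. (8).

## Appendix E: Asymptotics at Low $\varepsilon_n$

Write $L=\log(1/\varepsilon_n)$, and let $L\to\infty$.

**Lower bound on $\mathrm C_1^*$.** In Eq. (16), take $x=2/L$, with $r(0)=1$ and $r(y)=x/\varepsilon_n$ for $y\ge1$. Every $p\in\mathcal P(\varepsilon_n)$ has $\mathrm E\,r(Z)\le1+x$. Therefore

$$\mathrm C_1(p)\ge\frac{1-e^{-x}}x\,(L+\log x)-1=L+\log\frac2L-2+o(1).$$

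**Upper bound on $\mathrm C_1^*$.** Take

$$p(1)=\varepsilon_n\Bigl(1-\frac3L\Bigr),\qquad p(y)=\frac{\varepsilon_n}L\,2^{1-y}\quad(y\ge2),$$

with the remaining probability at zero. This law has mean $\varepsilon_n$, and for large $L$,

$$-\log p(y)\le2\varepsilon_n+\Bigl(L+\frac4L\Bigr)\mathbf 1\{y\ge1\}+(y-1)_+\log(2L).$$

Let $S$ be any count independent of $Z$, with finite mean $m\ge L^{-2}$, and put $\alpha=\Pr(S\ge1)\le m$. Then $\Pr(S+Z\ge1)\le\alpha+\varepsilon_n$ and $\mathrm E(S+Z-1)_+\le m-\alpha+\varepsilon_n$. Also,

$$H(S+Z)\ge H(S)\ge-\alpha\log\alpha+\alpha(1-\alpha).$$

Combining these estimates gives, uniformly in $S$,

$$\frac{D(P_{S+Z}\|p)}m\le\frac\alpha m\,(L+\log\alpha-1+\alpha)+\Bigl(1-\frac\alpha m\Bigr)\log(2L)+o(1). \tag{29}$$

Let $x_1=8L^{-1}\log L$. There are three ranges of $x$.

1. For $x\ge x_1$, take $S=S(x)$. The quantity $1-\alpha/x$ increases with $x$ and is asymptotic to $x_1/2$ at $x_1$. Since $\log\alpha-1+\alpha\le0$, Eq. (29) gives $D_p(x)/x\le L-3\log L$ for large $L$.

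2. For $L^{-2}\le x\le x_1$, take $S=S(x)$ again. Now $\alpha/x=1-x/2+O(x^2)$, so the right side of Eq. (29) is $L+\log x-1-xL/2+o(1)$. Maximizing at $x=2/L$ bounds it by $L+\log(2/L)-2+o(1)$.

3. For $x<L^{-2}$, put $t=xL^2$. The law of $S(x)$ is a mixture of the point mass at zero, with weight $1-t$, and the law of a count $S$ of mean $L^{-2}$, with weight $t$. By convexity and Eq. (29),
$$\frac{D_p(x)}x\le L^2\,D(P_{S+Z}\|p)\le L-2\log L+o(1).$$

The second range gives the largest bound, and it matches the lower bound. This proves Theorem 3.
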